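# Local Learning Rules and the Capacity of the Perceptron: from Hebb to Cover

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We consider a perceptron whose $n$ weights are divided into $K$ equal groups. Each group computes its weights, by an arbitrary rule, from the labels and from its own coordinates of $m$ unbiased random $\pm1$ patterns. For every $K$ we find the sharp threshold for storing all the patterns. It equals $n/(Kq(\log n/K))$, where $q$ is given by a one-dimensional variational problem. Up to $1.0236\log n$ groups store asymptotically no more than one of them alone, and when $K/\log n\to\infty$ no rule improves on Hebb's rate $n/(2\log n)$. The threshold is unchanged if the groups exchange $n/(\log n)^{30}$ bits.

## I. Introduction

Let $A=[a^1,..,a^m]\in\{-1,1\}^{n\times m}$ be a *random sign matrix*, that is, a matrix with independent uniform entries. Let the message $\eta\in\{-1,1\}^m$ be uniform and independent of $A$. Given a threshold $\lambda\in\mathbb R$, we say that $J\in\mathbb R^n$ *stores* $\eta$ when

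$$\eta_r(\langle a^r,J\rangle-\lambda)>0,\qquad r=1,..,m. \tag{I.1}$$

One can read $J$ as the weight vector of a perceptron. One can also read it as the state of the $n$ β-nodes of Whittle's antiphon [20], from which the $m$ α-nodes infer the message. The probability that (I.1) fails is denoted by $P_e$; ties count as errors.

Mazza [15] compares two ways of producing $J$. The first is the distorted superposition $J=G(A\eta/\sqrt m)$. Let $N$ be standard normal. For smooth bounded $G$ with $\mathrm E(NG(N))>0$, he obtains $P_e\to0$ when

$$m<q_G\,\frac{n}{2\log n},\qquad q_G:=\frac{(\mathrm E(NG(N)))^2}{\mathrm E(G(N)^2)}. \tag{I.2}$$

For the linear model with additive noise he obtains the rate $n/(2\log n)$, and conjectures that it cannot be improved. The second way is a preprocessing step which solves (I.1) directly. It reaches Cover's rate $2n$ ([6], and [9] for binary patterns).

In the first method, each β-node reads one row of $A$. In the second, the whole matrix is read in one place. We ask how much of the gap between the two rates can be closed by better distortions, by arbitrary functions of a row, by pooling many rows, or by letting the nodes communicate. For disjoint groups of equal size we give the exact answer (Theorem 1), and we show that it survives an almost linear amount of communication (Theorem 2).

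Sharp rates are known for particular rules: see McEliece, Posner, Rodemich and Venkatesh [16] and Bovier [3] for Hebbian networks, and Fang and Venkatesh [8] for the majority rule. Palm [17] bounds the capacity of local synaptic rules under a different, information-theoretic criterion. In distributed learning, Chen, Luo and Zhang [5] bound the number of rounds needed by a restricted class of algorithms when the coordinates are divided among machines. Braverman, Kol, Moran and Saxena [4] give worst-case bounds on the number of bits when the examples are divided. We know of no earlier sharp threshold which holds against all rules with divided coordinates.

Logarithms are natural and $\|\cdot\|$ is the Euclidean or the operator norm. All proofs are in the Appendix.

## II. Local rules

Split the $n$ rows into $K=K(n)$ groups of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Let $A_j$, $a_j^r$ and $J_j$ be the parts of $A$, $a^r$ and $J$ which belong to group $j$. A *$K$-local rule* is any rule of the form

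$$J_j=f_j(A_j,\eta,\omega),\qquad j=1,..,K,$$

where $\omega$ is a common random seed, independent of $(A,\eta)$. The measurable maps $f_j$ and the number $\lambda$ may depend on $n$. We impose no bound on the size or the precision of the weights, nor on the computing time.

The memory size is governed by the functional $q_G$ of (I.2), maximized over probability densities of given entropy. For $H>0$, set

$$q(H):=\sup\{q_G;\ G\ge0,\ \mathrm E\,G(N)=1,\ \mathrm E\,G(N)^2<\infty,\ \mathrm E(G(N)\log G(N))\le H\}. \tag{II.1}$$

**Lemma 1** *The function $q$ is continuous and nondecreasing, and*
$$2He^{-2H}\le q(H)\le\min(2H,1/2).$$
*Moreover $q(H)=1/2$ if and only if $H\ge H_c:=\frac12(\log4\pi-\gamma)=0.9769..$, where $\gamma$ is Euler's constant.*

**Theorem 1** *Let $1\le K(n)\le n$ be arbitrary, fix $0<\epsilon<1$, and set*

$$m^*(n,K):=\frac{n}{K\,q\big(\frac{\log n}{K}\big)}. \tag{II.2}$$

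*(a): If $m\le(1-\epsilon)m^*(n,K)$, there are $K$-local rules, with $\lambda=0$, such that $\lim_{n\to\infty}P_e=0$.*

*(b): If $m\ge(1+\epsilon)m^*(n,K)$, then $\lim_{n\to\infty}P_e=1$ for all $K$-local rules and all thresholds $\lambda=\lambda(n)$.*

**Example 1 (Few groups)** *Let $\kappa_c:=1/H_c=1.0236..$. When $K\le\kappa_c\log n$, we have $m^*=2n/K$, which is Cover's capacity for a single group. It is therefore asymptotically optimal to use one group and to set all the other weights to zero. In particular, two halves of a perceptron trained separately store no more than one half.*

**Example 2 (The critical window)** *When $K/\log n\to\kappa\in(\kappa_c,\infty)$, the groups together exceed the capacity of one group by the factor $1/(2q(1/\kappa))>1$. Thus cooperation begins exactly at $\kappa_c$.*

**Example 3 (The antiphon)** *When $K/\log n\to\infty$, we have $m^*\sim n/(2\log n)$. Pooling the rows in groups of size $o(n/\log n)$ gains nothing over Hebb's rule $J=A\eta$.*

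*The case $K=n$ contains the antiphons of [15] with unbiased $\pm1$ patterns and uniform excitation $\xi=(\eta+1_m)/2$. Indeed, let $y$ be the output of any memoryless channel with input $A\xi$. Inference from $A^Ty$ with the threshold $\theta_s=sn1_m$ corresponds to $J=y$ and $\lambda=sn$. The threshold $\theta_L=\frac12A^TA1_m$ corresponds to $J=2y-A1_m$ and $\lambda=0$. Both rules are $n$-local. Hence the rate in Lemma 1(b) of [15] is optimal, and no distortion can exceed it, even if it is discontinuous, random or dependent on $n$.*

## III. Exponential loss and certificates

In the critical window, the optimal rate is attained when each group minimizes an exponential loss over a ball of constant radius:

$$J_j:=\operatorname*{argmin}_{\|x\|\le\rho}\ \sum_{r=1}^m\exp(-\eta_r\langle a_j^r,x\rangle). \tag{III.1}$$

If there are several minimizers, we take the one of least norm.

The converse uses the dual object. Call $u\in[0,\infty)^m$ a *density* when $\sum_ru_r=m$, and set $\mathrm{Ent}(u):=m^{-1}\sum_ru_r\log u_r\ge0$. A *certificate* for a matrix $X$ with $m$ columns is a density $u$ with $Xu=0$. It shows that no vector $X^Tx$ has all its coordinates positive. The duality between exponential loss and entropy is familiar from boosting [11]. The next lemma shows that $q$ governs both sides of it.

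**Lemma 2** *Let $X=[X^1,..,X^m]$ be a $b\times m$ random sign matrix with $m\to\infty$ and $m/b\to\alpha\in(0,\infty)$, and let $H>0$.*

*(a): If $\alpha q(H)<1$, there is $\rho=\rho(\alpha,H)$ such that*
$$\limsup_{m\to\infty}\ \mathrm E\min_{\|x\|\le\rho}\frac1m\sum_re^{-\langle X^r,x\rangle}\le e^{-H}.$$

*(b): If $\alpha q(H)>1$, there is $M=M(\alpha,H)$ such that, with probability $1-O(1/m)$, $X$ has a certificate $u\in[1/M,M]^m$ with $\mathrm{Ent}(u)\le H$.*

Here is the idea behind Theorem 1(b). The full system (I.1) is in general solvable, so it has no certificate. But each block $X_j:=A_j\,\mathrm{diag}(\eta)$ has a certificate $u_j$, and we form the product $U_r:=\prod_ju_{jr}$. Let $h_j:=X_j^TJ_j$ be the field produced by group $j$. The factors $u_{ir}$ with $i\ne j$ have mean one and are unknown to this group. One therefore expects

$$\sum_rU_rh_{jr}\approx\sum_ru_{jr}h_{jr}=0.$$

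This is a law of large numbers for sums of random products. As in the random energy model (see [2] for independent terms), it holds while the total entropy $KH$ stays below $\log m$. In that range $U$ acts as a certificate against every local rule. When $KH$ exceeds $\log m$, Lemma 2(a) and a union bound take over, so the two bounds meet.

## IV. Communication

We now let the groups write bits on a public board before choosing their weights. The current content of the board, together with $\eta$ and $\omega$, determines which group writes next and when the exchange stops. A bit written by group $j$ may depend in addition on $A_j$. At the end, $J_j$ is a function of $A_j$, $\eta$, $\omega$ and the board. The rule *uses $B$ bits* if at most $B$ bits are ever written. The number of rounds is free, and the weights themselves need not be transmitted.

**Theorem 2** *Let $1\le K(n)\le n$ and fix $0<\epsilon<1$.*

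*(a): If $m\ge(1+\epsilon)m^*(n,K)$, then $\lim_{n\to\infty}P_e=1$ for all rules using at most $n/(\log n)^{30}$ bits and all thresholds $\lambda=\lambda(n)$.*

*(b): If $m\le(1-\epsilon)n$, there are rules using $O(Kn\log^2n)$ bits, with $\lambda=0$, such that $\lim_{n\to\infty}P_e=0$.*

Part (a) contains Theorem 1(b). Part (b) is the usual gradient iteration for the pseudo-inverse, and is included for comparison. By Lemma 1, $m^*\le2n/3$ when $K\ge3$ and $n$ is large. Thus, for $3\le K\le(\log n)^{O(1)}$, the number of bits needed to go beyond (II.2) is $n$, up to powers of $\log n$.

## V. Concluding remark

For unbiased binary patterns, the two rates $n/(2\log n)$ and $2n$ of [15] are the endpoints of the single curve (II.2). With equal groups and at most $n/(\log n)^{30}$ bits of communication, a memory size proportional to $n$ is possible exactly when the number of groups stays bounded. The exponent $30$ has not been optimized, and we do not know whether $o(n)$ bits can ever help. Our theorems concern the best rule; they do not decide whether the factor $q_G$ in (I.2) is exact for each individual $G$.

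## VI. Appendix

The letters $c,C$ denote positive constants which do not depend on the dimensions. "With high probability" means with probability tending to one.

**Proof of Lemma 1:** Write $G$ for $G(N)$ and $\|G\|_2$ for its $L^2$ norm. By reflection, we may restrict (II.1) to functions with $\mathrm E(NG)\ge0$. Monotonicity is clear. For $0<t<1$, replacing $G$ by $1-t+tG$ gives $t^2q(H)\le q(tH)\le q(H)$, which proves continuity.

The function $G(x)=e^{tx-t^2/2}$ has entropy $t^2/2$ and $q_G=t^2e^{-t^2}$. This gives the lower bound. For admissible $G$, the entropy inequality gives $t\,\mathrm E(NG)\le H+t^2/2$ for all $t$. Hence $(\mathrm E(NG))^2\le2H$, and $q(H)\le2H$ because $\|G\|_2\ge1$.

Next, $\mathrm E(NG)\le\mathrm E(N_+G)\le\|G\|_2/\sqrt2$, with equality for $G_c:=\sqrt{2\pi}N_+$. The entropy of $G_c$ is

$$\int_0^\infty xe^{-x^2/2}\log(\sqrt{2\pi}\,x)\,dx=H_c.$$

So $q\le1/2$, with equality on $[H_c,\infty)$. Conversely, let $G_k$ be admissible for $H$ with $q_{G_k}\to1/2$. Then $G_k/\|G_k\|_2\to\sqrt2N_+$ in $L^2$. Since $\mathrm E\,G_k=1$, it follows that $G_k\to G_c$ in $L^2$. Fatou's lemma along a subsequence gives $H_c\le H$. □

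We need two auxiliary facts. The first is a known inequality of Kashin type [14]; we include a short derivation.

**Lemma 3** *For each $\delta>0$ there are $c,C>0$ with the following property. If $X$ is a $b\times m$ random sign matrix with $b\le(1-\delta)m$, then with probability at least $1-Ce^{-cm}$,*
$$\|X\|\le C\sqrt m\qquad\text{and}\qquad\|X^Tx\|_1\ge cm\|x\|\quad\forall x\in\mathbb R^b.$$

**Proof:** Let $Y$ be an $l\times b$ matrix, $l\ge b$, with independent sign entries or independent standard normal entries. Proposition 2.3 and Theorem 1.1 of [18] state that $P(\|Y\|>t\sqrt l)\le e^{-ct^2l}$ for $t\ge C$, and that for all $t>0$

$$P\big(s_{\min}(Y)\le t(\sqrt l-\sqrt{b-1})\big)\le(Ct)^{l-b+1}+e^{-cl}.$$

The first inequality gives the bound on $\|X\|$. Now delete a fixed set of $\lfloor\nu m\rfloor$ rows of $X^T$, where $\nu\le\delta/2$. By the second inequality, the remaining matrix has $s_{\min}\ge c_1\sqrt m$ except with probability $2e^{-c_2m}$, where $c_1,c_2$ depend only on $\delta$. For small $\nu$, a union bound makes this true for all such sets at once.

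Given $x$, delete the $\lfloor\nu m\rfloor$ coordinates of $X^Tx$ of largest modulus. What remains has norm at least $c_1\sqrt m\|x\|$. So each deleted coordinate has modulus at least $c_1\|x\|$. □

The second fact combines Gordon's comparison [10] with Lindeberg's replacement method, in the manner of Korada and Montanari [12].

**Lemma 4** *Let $X$ be as in Lemma 2, let $M$ be fixed, and let $T=T_m\subset[0,M]^m$ be nonempty, compact and convex. With $g\in\mathbb R^m$ standard normal, set*
$$D(X):=\frac1m\min_{u\in T}\|Xu\|,\qquad d(g):=\frac1m\min_{u\in T}\big(\sqrt b\,\|u\|-\langle g,u\rangle\big)_+.$$
*Then $\mathrm{Var}(D(X)^2)=O(1/m)$. If $P(d=0)\to1$, then $\mathrm E\,D(X)^2\to0$. If $P(d\ge\delta)\to1$ for some $\delta>0$, then $\liminf\mathrm E\,D(X)^2\ge\delta^2$.*

**Proof:** Let $x_i$ be row $i$ of $X$, and let $u^{(i)}$ be a minimizer for the matrix without this row. Restoring the row increases $\min_T\|Xu\|^2$ by an amount between $0$ and $\langle x_i,u^{(i)}\rangle^2$. By independence, $\mathrm E\langle x_i,u^{(i)}\rangle^4\le3M^4m^2$. The Efron–Stein inequality gives $\mathrm{Var}(D^2)\le3bM^4/m^2$.

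Next let $\Gamma$ be a $b\times m$ standard normal matrix and $g'\in\mathbb R^b$ a standard normal vector independent of $g$. Set $\phi:=m^{-1}\min_T(\|g'\|\|u\|-\langle g,u\rangle)_+$. The convex Gaussian min-max theorem ([19], inequalities (16) and (21)), applied to $T$ and the unit ball, states that

$$P(D(\Gamma)<t)\le2P(\phi\le t),\qquad P(D(\Gamma)>t)\le2P(\phi\ge t).$$

We have $|\phi-d|\le M\big|\|g'\|-\sqrt b\big|/\sqrt m\to0$ in probability, and $\mathrm E\,D(\Gamma)^4$ is bounded. So the last two assertions hold for $\Gamma$. It remains to show that $\mathrm E\,D(X)^2-\mathrm E\,D(\Gamma)^2\to0$.

Fix $\nu,\beta>0$. Take a $\nu\sqrt m$-net $T'\subset T$ with at most $(1+2M/\nu)^m$ points, and put

$$F(Y):=-\frac1{\beta m}\log\sum_{u\in T'}\exp(-\beta\|Yu\|^2/m).$$

Then

$$|F(Y)-D(Y)^2|\le\beta^{-1}\log(1+2M/\nu)+2M\nu\|Y\|^2/m, \tag{VI.1}$$

and $\mathrm E\|Y\|^2=O(m)$ for $Y=X$ and $Y=\Gamma$.

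Fix a row $i$ and set $s_u:=(Yu)_i/\sqrt m$. Let $[\,\cdot\,]$ denote the average over $T'$ with weights proportional to the terms of the above sum. Since $|\partial s_u/\partial Y_{ir}|\le M/\sqrt m$, differentiation gives

$$|\partial^3F/\partial Y_{ir}^3|\le C(\beta,M)\,m^{-5/2}\,[\,1+|s_u|^3\,].$$

Let $[\,\cdot\,]_0$ be the same average with row $i$ removed. One passes from $[\,\cdot\,]_0$ to $[\,\cdot\,]$ by the weight $e^{-\beta s_u^2}$, which decreases with $|s_u|$. Hence $[\,|s_u|^3\,]\le[\,|s_u|^3\,]_0$, and the weights of $[\,\cdot\,]_0$ do not depend on row $i$.

Now replace the entries of $X$ by normal ones, one at a time, expanding $F$ to second order around $Y_{ir}=0$. The terms of order at most two have the same expectation for both laws. In the remainder, $|s_u|\le|s_u^0|+M|Y_{ir}|$, where $s_u^0$ is the value at $Y_{ir}=0$ and satisfies $\mathrm E|s_u^0|^3\le CM^3$. Each replacement therefore changes $\mathrm E\,F$ by $O(m^{-5/2})$, and all of them together change it by $O(m^{-1/2})$. In (VI.1), let $m\to\infty$, then $\beta\to\infty$, then $\nu\to0$. □

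**Proof of Lemma 2:** (a): Set $\delta:=(\alpha^{-1/2}-q(H)^{1/2})/3>0$ and $\rho:=H/\delta$. Fix $M\ge1$, and let $T$ be the set of densities $u\in[0,M]^m$ with $\mathrm{Ent}(u)\le H$.

Let $w$ be the quadratic Wasserstein distance between the empirical law of $g_1,..,g_m$ and the normal law; $w\to0$ in probability. Given $g$, couple a uniform index $r$ with a standard normal $N$ so that $\mathrm E(g_r-N)^2=w^2$. For $u\in T$, the function $G(N):=\mathrm E(u_r|N)$ is admissible in (II.1) by Jensen's inequality, and $\|G\|_2\le\|u\|/\sqrt m$. Hence

$$\langle g,u\rangle/m\le(q(H)^{1/2}+w)\,\|u\|/\sqrt m.$$

Since $\|u\|\ge\sqrt m$, we get $d\ge2\delta$ with high probability. By Lemma 4, $D(X)\ge\delta$ with high probability. On this event,

$$\mathrm{Ent}(u)+\rho\|Xu\|/m\ge H\quad\text{for every density }u\in[0,M]^m. \tag{VI.2}$$

Choose $t_0\in(0,1)$ with $t_0(1-\log t_0)\le e^{-H}$, and define

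$$\ell(h):=\max_{0\le v\le t_0M}(v-v\log v-vh).$$

This function is positive and strictly decreasing, with $\ell(0)\le1$. It equals $e^{-h}$ when $e^{-h}\le t_0M$. By the minimax theorem,

$$\min_{\|x\|\le\rho}\frac1m\sum_r\ell(\langle X^r,x\rangle)=\max_{v\in[0,t_0M]^m}\frac1m\Big(\sum_r(v_r-v_r\log v_r)-\rho\|Xv\|\Big).$$

Write $v=tu$ with $u$ a density. The expression being maximized becomes
$$t\big(1-\log t-\mathrm{Ent}(u)-\rho\|Xu\|/m\big).$$
For $t<t_0$ it is at most $e^{-H}$, by the choice of $t_0$. For $t\ge t_0$ we have $u\in[0,M]^m$, and (VI.2) bounds it by $t(1-\log t-H)\le e^{-H}$. The minimum is always at most $1$, so its expectation is at most $e^{-H}+o(1)$.

We return to the exponential by leaving one pattern out, a standard device (see e.g. [7]). Let $\hat x$ be a minimizer, and let $\hat x^{(r)}$ be a minimizer of the sum without its $r$th term, chosen independently of $X^r$. The two optimality properties give $\ell(\langle X^r,\hat x\rangle)\le\ell(\langle X^r,\hat x^{(r)}\rangle)$, that is, $\langle X^r,\hat x\rangle\ge\langle X^r,\hat x^{(r)}\rangle$. Therefore $\mathrm E\,e^{-2\langle X^r,\hat x\rangle}\le e^{2\rho^2}$.

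Since $e^{-h}\le\ell(h)+e^{-2h}/(t_0M)$, the upper limit in (a) is at most $e^{-H}+e^{2\rho^2}/(t_0M)$. Neither $\rho$ nor $t_0$ depends on $M$, so we can let $M\to\infty$.

(b): Here $\alpha>2$, since $q\le1/2$. By continuity of $q$, there is an admissible $G$ with entropy less than $H$ and $\mathrm E(NG)>\alpha^{-1/2}\|G\|_2$. Both strict inequalities persist if we truncate $G$ to $[1/k,k]$, with $k$ large, and renormalize. So we may assume that $3/M\le G\le M/3$ for some $M$, and that the entropy of $G$ is less than some $H_1<H$.

Let $T$ be the set of densities $u\in[2/M,M/2]^m$ with $\mathrm{Ent}(u)\le H_1$. By the law of large numbers, with high probability the density proportional to $(G(g_r))_r$ lies in $T$ and satisfies $\langle g,u\rangle>\sqrt b\|u\|$. Thus $P(d=0)\to1$. Fix $\delta>0$. By Lemma 4 and Chebyshev's inequality, with probability $1-O(1/m)$ some $u\in T$ has $\|Xu\|\le\delta m$.

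The convex set $X[-1,1]^m$ has support function $\|X^Tx\|_1$. On the event of Lemma 3 it therefore contains the ball of radius $cm$. So there is $v$ with $Xv=-Xu$ and $\|v\|_\infty\le\delta/c$. For small $\delta$, the density proportional to $u+v$ is the required certificate. □

In the remaining proofs we use two reductions. First, a rule for $m$ patterns gives a rule for fewer patterns with no larger $P_e$, since missing patterns and labels can be drawn from the seed. Second, by passing to subsequences we may assume that $K/\log n\to\kappa\in[0,\infty]$. We set $q(\infty):=1/2$.

**Proof of Theorem 1(a):** Take $m=\lfloor(1-\epsilon)m^*\rfloor$. The matrices $X_j=A_j\,\mathrm{diag}(\eta)$ are independent random sign matrices.

If $\kappa=0$, then $m^*=2n/K$ for large $n$. Füredi's theorem [9] states that, for fixed $\delta>0$, the convex hull of at most $(2-\delta)b$ random vertices of $\{-1,1\}^b$ avoids the origin with high probability. So the first group can solve (I.1) alone, and the other groups output zero.

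If $\kappa=\infty$, then $m^*\sim n/(2\log n)$, and we use the classical argument for $J=A\eta$. The variable $\eta_r\langle a^r,J\rangle$ equals $n$ plus a sum of $n(m-1)$ independent signs. By Hoeffding's inequality, $P_e\le me^{-n/(2m)}\to0$.

If $0<\kappa<\infty$, the ratio of $m$ to the group size tends to $\alpha:=(1-\epsilon)/q(1/\kappa)$. Choose $H>1/\kappa$ with $\alpha q(H)<1$, and use (III.1) with the radius of Lemma 2(a). This rule is symmetric in the patterns, so $\mathrm E\,e^{-\langle X_j^r,J_j\rangle}\le e^{-H}+o(1)$ uniformly in $j$ and $r$. By independence of the groups,

$$P_e\le\sum_r\prod_j\mathrm E\,e^{-\langle X_j^r,J_j\rangle}\le m\,(e^{-H}+o(1))^K=n^{1-\kappa H+o(1)}\longrightarrow0.\qquad\square$$

**Proof of Theorems 1(b) and 2(a):** Let $B$ be the number of bits used.

*Step 1: Choice of parameters.* We may merge groups, and we may add to a group independent rows which receive weight zero.

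If $\kappa<\infty$, enlarge all groups to $b:=\lceil n/K\rceil$ rows.

If $\kappa=\infty$, Lemma 1 gives a finite $\kappa'$ with $\kappa'q(1/\kappa')>(2+\epsilon)/(1+\epsilon)$. Set $K':=\lceil\kappa'\log n\rceil$. Each group has $o(n/K')$ rows. So the groups can be merged greedily, and then enlarged, into $K'$ groups of a common size $b\sim n/K'$. We rename $(K',\kappa')$ as $(K,\kappa)$.

In both cases, set $\alpha:=(1+\epsilon/2)/q(1/\kappa)>2$. For large $n$ the given number of patterns is at least $\alpha b$, so we may assume that $m=\lfloor\alpha b\rfloor$. Choose a finite $H<1/\kappa$ with $\alpha q(H)>1$, and write $L:=\log m$. Since $m\ge cn/\log n$ and $L\sim\log n$, there is $\tau>0$ such that, for large $n$,

$$KH\le(1-3\tau)L,\qquad B=O(mL^{-29}). \tag{VI.3}$$

In particular $K=O(L)$.

Fix $\omega$, and fix $\eta$ with $|\sum_r\eta_r|\le m^{2/3}$, a condition which holds with high probability. All the estimates below are uniform in $\omega$, $\eta$ and $\lambda$. Set $X_j:=A_j\,\mathrm{diag}(\eta)$ and $h_j:=X_j^TJ_j$. The rule succeeds when

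$$S_r:=\sum_jh_{jr}-\lambda\eta_r>0\quad\text{for all }r.$$

Call $X_j$ *good* if $\|X_j\|\le C\sqrt m$ and $X_j$ has a certificate as in Lemma 2(b). All blocks are good with probability $1-O(K/m)$. For a good block, let $u_j$ be the certificate of least entropy in $[1/M,M]^m$; it is unique by strict convexity. Otherwise set $u_j:=1_m$. Permuting the columns of $X_j$ permutes the coordinates of $u_j$, so $u_j$ is exchangeable under $P$.

*Step 2: Conditioning on the board.* The inputs which lead to a given final board form a product set $E_1\times..\times E_K$, and there are at most $2^B$ such sets (see [13]). Intersect each $E_j$ with the set of good blocks. Then discard the product sets of probability less than $2^{-B}/m$. The total probability lost is $O(K/m)$.

It is therefore enough to bound the probability of success under $Q=Q_1\otimes..\otimes Q_K$, where $Q_j:=P(\cdot|E_j)$. Under $Q$, the blocks are independent and good, $J_j$ is a function of $X_j$, and

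$$Q_j\le m2^BP. \tag{VI.4}$$

*Step 3: Moments of the certificates.* For $x\in[1/M,M]$ and $0<s<1$, we have $x^{1+s}\le x+sx\log x+C_Ms^2$. Hence
$$m^{-1}\sum_ru_{jr}^{1+s}\le\Lambda:=1+sH+C_Ms^2.$$
By (VI.3), we can fix $s$ so small that $\Lambda^K\le m^{s(1-2\tau)}$.

Set $\zeta:=L^{-9}$ and $t:=\lfloor mL^{-10}\rfloor$. We claim that for each $j$ there is a set $Z_j$ of at most $5t$ indices such that, for distinct $r,r'\notin Z_j$,

$$|\mathrm E_Qu_{jr}-1|\le\zeta,\qquad\mathrm E_Qu_{jr}^{1+s}\le\Lambda+\zeta,\qquad\mathrm E_Q(u_{jr}u_{jr'})\le1+\zeta. \tag{VI.5}$$

Suppose that $t$ disjoint pairs violate the last inequality, and let $Y$ be the average of $u_{jr}u_{jr'}$ over these pairs. Under $P$, given the multiset of its values, $u_j$ is a uniform arrangement of them. Reveal the pairs one after the other. Each product is at most $M^2$, and its conditional mean is at most $1+O(t/m)\le1+\zeta/4$. Azuma's inequality gives $P(Y\ge1+\zeta/2)\le e^{-c\zeta^2t}$. Since $\zeta^2t\sim mL^{-28}$, (VI.3) and (VI.4) yield

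$$\mathrm E_QY\le1+\zeta/2+M^2m2^Be^{-c\zeta^2t}<1+\zeta,$$

a contradiction. So a maximal family of disjoint violating pairs covers fewer than $2t$ indices, and we put these in $Z_j$. The same argument with single indices shows that each of the three other one-sided inequalities fails for fewer than $t$ indices. This proves the claim.

Let $Z:=\bigcup_jZ_j$, so that $|Z|=O(mL^{-9})$.

*Step 4: A law of large numbers.* For $I\subset\{1,..,K\}$, set $W_r:=\prod_{j\in I}u_{jr}$ when $r\notin Z$, and $W_r:=0$ when $r\in Z$. We show that, for every fixed $z\in\mathbb R^m$,

$$\mathrm E_Q\Big|\sum_rW_rz_r-\sum_rz_r\Big|\le CL^{-4}\sqrt m\,\|z\|. \tag{VI.6}$$

Treating positive and negative parts separately, we may assume $z\ge0$. The indices in $Z$ contribute at most $|Z|^{1/2}\|z\|$, so we may also assume that $z$ vanishes on $Z$. Since $K\zeta=O(L^{-8})$, independence and (VI.5) give, for distinct $r,r'\notin Z$,

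$$\mathrm E_QW_r=1+O(L^{-8}),\qquad\mathrm E_Q(W_rW_{r'})\le1+CL^{-8},\qquad\mathrm E_QW_r^{1+s}\le2m^{s(1-2\tau)}.$$

Let $\hat W_r:=\min(W_r,m^{1-\tau})$. Then

$$\mathrm E_Q(W_r-\hat W_r)\le m^{-s(1-\tau)}\,\mathrm E_QW_r^{1+s}\le2m^{-s\tau}.$$

Put $V:=\sum_r\hat W_rz_r$ and $\sigma:=\sum_rz_r\le\sqrt m\|z\|$. We obtain

$$\mathrm E_QV\ge(1-CL^{-8})\sigma,\qquad\mathrm E_QV^2\le2m^{1-\tau}\|z\|^2+(1+CL^{-8})\sigma^2.$$

Hence $\mathrm E_Q(V-\sigma)^2\le CL^{-8}m\|z\|^2$. The truncation costs at most $2m^{-s\tau}\sigma$ in expectation, and (VI.6) follows.

*Step 5: Success forces small fields.* Let $U$ be the vector $W$ for $I=\{1,..,K\}$, and let $U^{(j)}$ be the vector obtained when $j$ is left out. Condition on $X_j$, and apply (VI.6) to $U^{(j)}$ with $z_r=u_{jr}h_{jr}$. Here $\sum_rz_r=\langle X_ju_j,J_j\rangle=0$ and $\|z\|\le C\sqrt m\|J_j\|$. Apply (VI.6) also to $U$ with $z=\eta$. We get nonnegative functions $\Delta_0,..,\Delta_K$ of the blocks, each of $Q$-mean $O(L^{-4})$, such that

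$$\Big|\sum_rU_rh_{jr}\Big|\le\Delta_j\,m\|J_j\|\quad(1\le j\le K),\qquad\Big|\sum_rU_r\eta_r\Big|\le\Delta_0\,m.$$

Suppose that the rule succeeds, and let $J_{\max}:=\max_j\|J_j\|$. At least $m/3$ indices satisfy $\lambda\eta_r=|\lambda|$, and for these $\sum_jh_{jr}>|\lambda|$. Since $\|\sum_jh_j\|\le CK\sqrt m\,J_{\max}$, it follows that $J_{\max}>0$ and $|\lambda|\le CKJ_{\max}$. Set $\Delta:=\sum_{j\ge1}\Delta_j+CK\Delta_0$, so that $\mathrm E_Q\Delta=O(L^{-3})$. On the event of success,

$$\sum_rU_r|S_r|=\sum_rU_rS_r\le\Delta\,m\,J_{\max}. \tag{VI.7}$$

*Step 6: Resampling one block.* Let $p$ be the $Q$-probability of success. For some $j$, the event $F$ that the rule succeeds with $\|J_j\|=J_{\max}$ has probability at least $p/K$. Replace $X_j$ by an independent copy $X_j'$ of law $Q_j$, keep the other blocks, and mark the resulting quantities with a prime. By Jensen's inequality, $F\cap F'$ has probability at least $(p/K)^2$.

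Let $x:=(J_j,-J_j')\in\mathbb R^{2b}$. We have $S-S'=h_j-h_j'$, and both $U_r$ and $U_r'$ are at least $U_r^{(j)}/M$. So on $F\cap F'$ we have $x\ne0$ and, by (VI.7),

$$\sum_rU_r^{(j)}|h_{jr}-h_{jr}'|\le M(\Delta+\Delta')\,m\|x\|.$$

The vector $U^{(j)}$ is independent of $(X_j,X_j')$. Condition on these two blocks and apply (VI.6) with $z_r=|h_{jr}-h_{jr}'|$. This gives a variable $\Delta''\ge0$ of mean $O(L^{-4})$ such that, on $F\cap F'$,

$$\|h_j-h_j'\|_1\le(M\Delta+M\Delta'+\Delta'')\,m\|x\|.$$

On the other hand, $\alpha>2$, so Lemma 3 applies to the $2b\times m$ matrix obtained by stacking $X_j$ and $X_j'$. By (VI.4), we have $\|h_j-h_j'\|_1\ge cm\|x\|$ except with probability $(m2^B)^2Ce^{-cm}=o(L^{-3})$. Outside this exceptional event, $F\cap F'$ implies $M\Delta+M\Delta'+\Delta''\ge c$. Markov's inequality now gives $(p/K)^2=O(L^{-3})$. Since $K=O(L)$, we conclude that $p=O(L^{-1/2})\to0$. □

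**Proof of Theorem 2(b):** By Lemma 3 applied to $A^T$, with high probability the spectrum of $A^TA$ lies in $[cn,Cn]$. Start from $J(0)=0$. In round $k$, each group writes its vector $A_j^TJ_j(k)$, rounded to multiples of $n^{-2}$. Let $y(k)$ be the sum of the written vectors, and set

$$J(k+1):=J(k)+(Cn)^{-1}A(\eta-y(k)).$$

Each group can perform its own part of this update. The residual $v(k):=\eta-A^TJ(k)$ satisfies

$$\|v(k+1)\|\le(1-c/C)\|v(k)\|+K\sqrt m\,n^{-2}.$$

The last term is at most $n^{-1/2}$. So $\|v(k)\|<1$ after $O(\log n)$ rounds, and then (I.1) holds with $\lambda=0$. On the above event all the written numbers are bounded by a fixed power of $n$, and the groups stop if this bound is exceeded. Each round therefore uses $O(Km\log n)$ bits. □
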